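# Variance Reduction Solves Low-Rank Stochastic Semidefinite Optimization at the Optimal Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank factorization makes stochastic semidefinite optimization scalable, but the known rates for the factored problem are much slower than those for convex finite sums. For stochastic variance reduced gradient (SVRG) started near the solution, the bound of Zeng, Ma and Yao requires at least order $n+\kappa^2\tau^2$ component gradients per digit of accuracy. Here $\kappa$ and $\tau$ are the condition numbers of the loss and of the solution. That bound also has an error floor when the factor has fewer columns than the rank of the solution. We give an anchored, preconditioned variance reduced method that needs $O(n+\sqrt{n\kappa})$ component gradients per digit after a polylogarithmic number of initial epochs. It converges linearly in expectation to the exact global optimum of the factored problem, under weaker conditions on the initial point and the rank-$r$ approximation error. When $\kappa\gtrsim n$, the rate matches the lower bound for convex finite sums, which we transfer to this setting.

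## 1 Introduction

Matrix sensing, phase retrieval and ordinal embedding all lead to the problem

$$\min_{X\succeq0}\ f(X)=\frac1n\sum_{i=1}^n f_i(X),\tag{1}$$

where each $f_i$ is a smooth convex function of a symmetric $p\times p$ matrix. Projection onto the positive semidefinite (PSD) cone is expensive. Following Burer and Monteiro [2], one therefore solves

$$\min_{U\in\mathbb R^{p\times r}}\ g(U):=f(UU^T).\tag{2}$$

Problem (2) is nonconvex. Under restricted strong convexity, Bhojanapalli, Kyrillidis and Sanghavi [3] proved that factored gradient descent (FGD) converges linearly from a good initial point. Zeng, Ma and Yao [1, Theorem 1] gave such a guarantee for SVRG [4], for any $r$ up to the rank $r^*$ of the solution. Variants of SVRG are analyzed in [5, 6].

These stochastic guarantees leave two gaps.

- Their inner loops must have length at least quadratic in the condition number $\tau$ of the solution to achieve a constant contraction. In [1, 6] the length is at least of order $\kappa^2\tau^2$. A strongly convex finite sum needs only $O(n+\sqrt{n\kappa})$ component gradients per digit [9]. Preconditioned gradient methods [7, 8] remove $\tau$, but use all $n$ components in every step.
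- For $r<r^*$, the theorem of [1] only reaches a neighborhood of the truncated solution of (1). It does not show that (2) is solved. Exact convergence is known for rank-projected gradient descent, under a gradient condition near the unknown rank-constrained optimum [11].

This paper closes both gaps. Our method solves (2) at a cost of $O(n+\sqrt{n\kappa})$ component gradients per digit. This cost does not depend on $\tau$, $r$, $p$, or the variance of the component gradients at the optimum. The method works from every initial point, and for every approximation error, allowed in [1]. Some change of algorithm is necessary, since SVRG with a fixed step can need order $\kappa\tau$ steps per digit (Section 6).

Several ingredients come from earlier work. We linearize $U\mapsto UU^T$ as in Gauss–Newton and prox-linear methods [13, 14], and [14] also solves the resulting subproblems by fast incremental methods. Our inner solver is Katyusha [9]. A gradually vanishing regularizer is a standard device in convex optimization [15, 16]. Our certificate of global optimality is the PSD form of one in [11, 12]. The new step is to show that a regularization path joins the initial point to the global optimum of (2), and that this path can be followed through convex subproblems of condition number $O(\kappa)$.

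Section 2 describes the algorithms, and Section 3 states the main result. Section 4 discusses initialization. Section 5 proves the theorem from two lemmas, whose proofs are in the supplementary material. Section 6 gives hard instances, and Section 7 concludes.

**Notations.** $\mathbb S^p$ is the space of symmetric $p\times p$ matrices. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\sigma_i$ for the $i$-th largest singular value. $X_r$ is a best rank-$r$ approximation of $X$. We set $\operatorname{dist}(U,U')=\min_R\|U-U'R\|$, where $R$ ranges over orthogonal matrices, and $\mathcal A_U\Delta=U\Delta^T+\Delta U^T$. All constants hidden by $O(\cdot)$ are absolute.

## 2 Algorithms

Recall that $\nabla g(U)=2\nabla f(UU^T)U$.

**A. FGD and SVRG.** FGD iterates $U\leftarrow U-\eta\nabla f(UU^T)U$. The SVRG method of [1] keeps a snapshot $\tilde U$, with $\tilde X=\tilde U\tilde U^T$, and iterates

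$$U\leftarrow U-\eta\big(\nabla f_i(UU^T)U-\nabla f_i(\tilde X)\tilde U+\nabla f(\tilde X)\tilde U\big)$$

with a random index $i$. The last inner iterate becomes the next snapshot.

**B. Anchored SVRG.** We keep the two loops and change the problem treated by the inner loop. The inputs are an initial point $U_0$ and the constants $L,\mu,\sigma$ and $\kappa=L/\mu$ of Section 3. All iterates lie in the linear space

$$\mathcal S=\{\Delta\in\mathbb R^{p\times r}:U_0^T\Delta\text{ is symmetric}\},$$

which removes the rotational freedom of (2). Let $\mathcal P$ be the orthogonal projection onto $\mathcal S$. For $j\ge0$, define

$$w_j=(1+\beta)^j\mu\sigma,\qquad \lambda_j=w_j-\mu\sigma,$$

$$h_j(U)=g(U)+\lambda_j\|U-U_0\|^2,\qquad \|\Delta\|_{(j)}^2=\mu\|\mathcal A_{U_0}\Delta\|^2+w_j\|\Delta\|^2.$$

Thus $h_0=g$. We say that $U$ *passes test $j$* if

$$\|\mathcal P\nabla h_j(U)\|^2\le b\,w_j^2\,\sigma/\kappa.\tag{3}$$

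Here $\beta$ and $b$ are absolute constants. The proofs use the unoptimized values $\beta=10^{-10}$ and $b=10^{-13}$.

At a snapshot $U$, put $X=UU^T$ and $G=\nabla f(X)$. The model of $h_j(U+\Delta)$ is

$$P(\Delta)=f(X+\mathcal A_U\Delta)+\langle G,\Delta\Delta^T\rangle+\lambda_j\|U+\Delta-U_0\|^2+3\|\Delta\|_{(j)}^2,\qquad\Delta\in\mathcal S.\tag{4}$$

> **Algorithm 1 (Anchored SVRG).** Let $J$ be the least index such that $w_J\ge4\mu\sigma$ and $U_0$ passes test $J$. Set $j=J$. For $k=0,1,\dots$:
>
> 1. Compute $G=\nabla f(U_kU_k^T)$.
> 2. While $j>0$ and $U_k$ passes test $j$, decrease $j$ by one.
> 3. Form (4) at $U_k$. Run the inner loop from $0$ to obtain $\Delta$ with $\mathbb E[P(\Delta)-\min P]\le\frac12(P(0)-\min P)$.
> 4. Set $U_{k+1}=U_k+\Delta$ if $P(\Delta)\le P(0)$, and $U_{k+1}=U_k$ otherwise.

**C. The inner loop.** We use Katyusha, an accelerated form of SVRG.

**Fact 1** ([9, Theorem 2.1]). *On a Euclidean space, let $P=\frac1n\sum_i p_i+q$. Suppose each $p_i$ is convex and $L'$-smooth, and $q$ is $\mu'$-strongly convex. Then Katyusha halves the initial objective gap in expectation using $O(n+\sqrt{nL'/\mu'})$ component gradients and proximal steps for $q$.*

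We apply Fact 1 on $(\mathcal S,\|\cdot\|_{(j)})$, with either of two splittings. In both, $q$ is the remaining quadratic part of (4).

(a) *Implicit splitting:* $p_i(\Delta)=f_i(X+\mathcal A_U\Delta)$. A proximal step solves a positive definite linear system involving $G$, with no further access to the $f_i$.

(b) *Explicit splitting:* $p_i(\Delta)=f_i(X+\mathcal A_U\Delta)+\langle G+w_jI,\Delta\Delta^T\rangle$. A proximal step is a diagonal scaling.

To justify the last claim, rotate $U_0$ so that $U_0=QD$, with $Q^TQ=I$ and $D=\operatorname{diag}(d_l)$. The elements of $\mathcal S$ are $\Delta=QKD+Z$ with $K=K^T$ and $Q^TZ=0$. In these coordinates,

$$\|\Delta\|^2=\tfrac12\sum_{l,m}(d_l^2+d_m^2)K_{lm}^2+\|Z\|^2,\qquad \|\mathcal A_{U_0}\Delta\|^2=\sum_{l,m}(d_l^2+d_m^2)^2K_{lm}^2+2\|ZD\|^2.$$

An explicit inner step therefore needs $O(1)$ products of a gradient with a $p\times r$ matrix, and $O(pr^2)$ further operations. The $f_i$ are evaluated only at matrices of rank at most $2r$. As in [6], the snapshot gradient $G$ is stored.

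## 3 Global Linear Convergence at the Optimal Rate

As in [1], global linear convergence means linear convergence to a global optimum from a prescribed neighborhood. We use two assumptions.

**Assumption 1.**

(a) Each $f_i$ is convex on $\mathbb S^p$, and $\nabla f_i$ is $L$-Lipschitz there.

(b) For some $\mu>0$ and all PSD matrices $X,Y$ of rank $r$,

$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac\mu2\|Y-X\|^2.$$

By continuity, (b) also holds for ranks at most $r$. Enlarging $L$ if necessary, we take $\kappa:=L/\mu\ge2$.

Part (b) concerns only the average $f$, whereas [1] imposes it on every $f_i$. Part (a) is the one place where we assume more than [1], which requires the Lipschitz bound only on the PSD cone. For the least-squares and logistic losses used in [1], the bound holds on all of $\mathbb S^p$.

Let $X^*$ solve (1), let $r\le r^*=\operatorname{rank}X^*$, and write $X_r^*=U_r^*U_r^{*T}$.

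**Assumption 2 (approximation error and initialization).** For some $0<\sigma\le\sigma_r(X^*)$,

$$\theta:=\|X^*-X_r^*\|\le\frac{\sigma}{5\kappa},\qquad \rho:=\operatorname{dist}^2(U_0,U_r^*)\le\frac{3\sigma}{8\kappa}.$$

The corresponding conditions of [1, Theorem 1] imply Assumption 2 with $\sigma=\sigma_r(X^*)$; see Lemma 4. Those conditions contain a further factor $\xi$, which tends to zero as $\tau$ or $\|\nabla f(X_r^*)\|$ grows. Assumption 2 has no such factor.

Define

$$S=\nabla f(X^*),\qquad \tau=\frac{\sigma_1(X^*)}{\sigma},\qquad \bar\kappa=\kappa+\frac{\|S\|_2}{\mu\sigma},\qquad \chi=\kappa\tau+\frac{\|S\|_2}{\mu\sigma}.$$

**Theorem 1 (Linear convergence of anchored SVRG).** *Let Assumptions 1 and 2 hold.*

*(a) Among PSD matrices of rank at most $r$, the function $f$ has a unique minimizer $\hat X$. Every such matrix $Y$ satisfies*

$$f(Y)-f(\hat X)\ge\frac\mu{10}\|Y-\hat X\|^2.$$

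*Moreover, $\hat X=\hat U\hat U^T$ for a factor $\hat U$ that satisfies $\operatorname{dist}^2(\hat U,U_r^*)\le\frac65\kappa\theta^2/\sigma$ and for which (b) holds.*

*(b) There are an absolute constant $c>0$ and a number $k_0=O(\log^2\chi)$ such that, for all $k\ge0$,*

$$\frac{\mu\sigma}{20}\,\mathbb E\|U_k-\hat U\|^2\ \le\ \mathbb E[g(U_k)-g(\hat U)]\ \le\ (1-c)^{k-k_0}\,[g(U_0)-g(\hat U)].\tag{5}$$

*(c) Each epoch uses $O(n+\sqrt{n\kappa})$ values and gradients of components with the implicit splitting. It uses $O(n+\sqrt{n\bar\kappa})$ with the explicit splitting.*

The expectation in (5) is unconditional. The error floor in [1] has order $\kappa\theta^2/\sigma$. Parts (a) and (b) recover that accuracy relative to $U_r^*$, and they identify the limit as a global optimum of (2).

**Corollary 1 (Complexity and exact recovery).** *With the implicit splitting, Algorithm 1 reduces the expected optimality gap of (2) by a factor $\varepsilon\in(0,1)$ using*

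$$O\Big((n+\sqrt{n\kappa})\big(\log\tfrac1\varepsilon+\log^2\chi\big)\Big)$$

*component evaluations. If $r=r^*$, then $\hat X=X^*$.*

This is immediate from Theorem 1. The explicit splitting has the same bound whenever $\|S\|_2=O(L\sigma)$.

| Method | Rank | Limit | Component gradients per digit |
|---|---|---|---|
| SVRG [1] | $r\le r^*$ | neighborhood of $U_r^*$ | $n+\kappa^2\tau^2+B_0/(\mu\sigma)^2$ |
| SVRG-SDP [6] | $r=r^*$ | optimum | $n+\kappa^2\tau^2$ |
| ScaledGD [7] (no PSD constraint) | $r=r^*$ | optimum | $n\kappa$ |
| **Algorithm 1 (implicit)** | $r\le r^*$ | optimum of (2) | $n+\sqrt{n\kappa}$ |
| Lower bound for $\kappa\gtrsim n$ (Section 6) | | | $\sqrt{n\kappa}$ |

*Table 1: Orders of the guarantees. The first two rows omit further factors that are at least one. $B_0$ is the bound on the variance of the component gradients in [1].*

We compare with the bound of [1] as stated, and we use none of its lemmas. That bound must be read up to rotation, because for $r=r^*$ every $U_r^*R$ is a fixed point of SVRG.

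## 4 On Initialization Schemes

A rough solution of (1) gives a valid initial point. Suppose $\theta\le\sigma/(5\kappa)$, and let $Y\succeq0$ satisfy $\|Y-X^*\|\le\sigma/(8\sqrt\kappa)$. Choose $U_0$ with $U_0U_0^T=Y_r$. Then

$$\|Y_r-X_r^*\|\le2\|Y-X_r^*\|\le0.54\,\sigma/\sqrt\kappa.$$

By [17, Lemma 5.4],

$$\operatorname{dist}^2(U_0,U_r^*)\le\frac{\|Y_r-X_r^*\|^2}{2(\sqrt2-1)\sigma_r(X^*)}<\frac{3\sigma}{8\kappa}.$$

The accuracy required of $Y$ does not depend on $\varepsilon$ or $\tau$.

Assumption 2 also admits points with $\|U_0U_0^T-X^*\|$ of order $\sigma\sqrt{\tau/\kappa}$, which can far exceed $\sigma$. The anchor term in $h_j$ lets us start from these points at only a polylogarithmic cost in $\tau$.

## 5 Outline of Proofs

Replace $f(X)$ by $f(\sigma X)/(\mu\sigma^2)$, and $U$ by $U/\sqrt\sigma$. Here and in the proofs of Lemmas 1–3, we may thus assume

$$\mu=\sigma=1,\qquad L=\kappa,\qquad w_j=1+\lambda_j.$$

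Let $V=U_r^*R$ be a rotation of $U_r^*$ nearest to $U_0$. Then $V\in\mathcal S$, $\|V-U_0\|^2=\rho$ and $\sigma_r(V)\ge1$. Put $f^*=f(X^*)$ and

$$u(U)=\sqrt{2\kappa(g(U)-f^*)},\qquad \psi(U)=\|U-V\|+\sqrt{\|U-U_0\|^2+\tfrac14},$$

$$\mathcal C=\{U\in\mathcal S:\ \kappa\|U-V\|^2\le0.39,\ \psi(U)\le1\}.$$

The set $\mathcal C$ is convex and compact, and it is used only in the analysis. Its elementary properties are collected in Lemma 3.

Let $\bar U_j$ minimize $h_j$ over $\mathcal C$, and set $\delta_j(U)=h_j(U)-h_j(\bar U_j)$. We omit $j$ when it is fixed. Finally, let

$$c_0=1/14400,\qquad c_1=c_0/48,\qquad a=10^{-9}.$$

**Lemma 1 (Geometry along the path).** *The following hold for every $j\ge0$.*

*(a) $\mathcal C$ contains every $U\in\mathcal S$ with $\|U-\bar U\|\le1/(100\sqrt\kappa)$. In particular, $\mathcal P\nabla h(\bar U)=0$. For $j=0$, we also have $\|\bar U-V\|^2\le\frac65\kappa\theta^2$.*

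*(b) Suppose $U\in\mathcal C$ satisfies*

$$u(U)\le\lambda+\tfrac14-\tfrac w{800}.\tag{6}$$

*Then, for all $U'\in\mathcal C$,*

$$h(U')\ge h(U)+\langle\nabla h(U),U'-U\rangle+c_0\|U'-U\|_{(j)}^2.\tag{7}$$

*Consequently, $\delta(U)\le\|\mathcal P\nabla h(U)\|^2/(4c_0w)$.*

*(c) Suppose $U\in\mathcal C$ and $\delta(U)\le w/(800\kappa)$. Then (6) holds, $h$ is convex on the segment from $U$ to $\bar U$, and*

$$2\kappa(h(U)-f^*)\le w^2,\qquad \delta(U)\ge c_0\|U-\bar U\|_{(j)}^2.$$

**Lemma 2 (A key lemma).** *Let $U\in\mathcal C$ and $\delta_j(U)\le aw_j/\kappa$. Then steps 3 and 4 of Algorithm 1 can be carried out at the cost stated in Theorem 1(c). Their output $U^+$ always satisfies $U^+\in\mathcal C$ and $h_j(U^+)\le h_j(U)$. Moreover,*

$$\mathbb E\,\delta_j(U^+)\le(1-c_1)\,\delta_j(U).$$

**Proof of Theorem 1.**

*Step 1: the global optimum.* Let $\hat U=\bar U_0$, $\hat X=\hat U\hat U^T$ and $\hat G=\nabla f(\hat X)$. By Lemma 1(a), $\hat G\hat U$ is orthogonal to $\mathcal S$. Hence $\hat G\hat U=U_0\Omega$ for a skew-symmetric $\Omega$.

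The matrix $N=\hat U^TU_0$ is symmetric. With $W=(\hat U+U_0)/2\in\mathcal C$, Lemma 3(b) gives

$$z^TNz=\|Wz\|^2-\|(W-U_0)z\|^2\ge\tfrac14\|z\|^2.$$

Since $N\Omega=\hat U^T\hat G\hat U$ is symmetric, $N\Omega+\Omega N=0$. As $N\succ0$, this forces $\Omega=0$. Thus $\hat G\hat U=0$.

Let $\Pi$ project onto the orthogonal complement of the range of $\hat U$. Since $g(\hat U)\le g(V)$, Lemma 3(a) gives $u(\hat U)\le\frac15$, and therefore $\hat G=\Pi\hat G\Pi\succeq-\frac15\Pi$.

By Lemma 3(b), $\sigma_r(\hat X)\ge\frac14$. So $\hat X$ is a best rank-$r$ approximation of $\hat X+\frac14\Pi$. For PSD $Y$ of rank at most $r$, expanding $\|Y-\hat X-\frac14\Pi\|^2\ge\|\frac14\Pi\|^2$ gives $\langle\Pi,Y\rangle\le2\|Y-\hat X\|^2$. Assumption 1(b) now yields

$$f(Y)-f(\hat X)\ge\langle\hat G,Y\rangle+\tfrac12\|Y-\hat X\|^2\ge\tfrac1{10}\|Y-\hat X\|^2.$$

Together with Lemma 1(a), this proves (a). Lemma 3(c), applied at $\hat U$, also gives

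$$g(U)-g(\hat U)\ge\left(\tfrac14-\tfrac15\right)\|U-\hat U\|^2\qquad(U\in\mathcal C).\tag{8}$$

*Step 2: an invariant.* We show that the current pair $(U,j)$ always satisfies

$$U\in\mathcal C,\qquad \delta_j(U)\le aw_j/\kappa,\qquad h_j(U)\le g(U_0).\tag{9}$$

If $U\in\mathcal C$ satisfies (6) and passes test $j$, then Lemma 1(b) and $b\le2c_0a$ give

$$\delta_j(U)\le aw_j/(2\kappa).\tag{10}$$

At the start, apply Lemma 3(c) to $g$ and the pair $(U_0,V)$. With $u=u(U_0)$ and $w=w_J\ge4$, test $J$ gives

$$u^2\le\tfrac1{25}+2\kappa\sqrt\rho\,\|\mathcal P\nabla g(U_0)\|+2\kappa\rho u\le\tfrac1{25}+\tfrac w{50}+\tfrac34u.$$

It follows that $u\le w/2$, which implies (6). So (10), and hence (9), hold initially.

Lemma 2 shows that steps 3 and 4 preserve (9). Suppose next that step 2 lowers $j$. Then (10) holds by Lemma 1(c). Using $h_{j-1}\le h_j$ and Lemma 3(b), we obtain

$$\delta_{j-1}(U)\le\delta_j(U)+(\lambda_j-\lambda_{j-1})\|\bar U_{j-1}-U_0\|^2\le\Big(\frac{a(1+\beta)}2+2\beta\Big)\frac{w_{j-1}}\kappa\le\frac{aw_{j-1}}\kappa.$$

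Thus (9) always holds. Part (c) follows from Lemma 2, and the first inequality of (5) follows from (8).

*Step 3: the tests.* On $\mathcal C$ we have $\|U\|_2\le2\sqrt\tau$, so $U\mapsto UU^T$ is $4\sqrt\tau$-Lipschitz there. Also,

$$\|\nabla f(UU^T)\|_2\le\|S\|_2+\kappa(4\sqrt\tau+\theta).$$

Hence $\nabla h_j$ is $O(\chi w_j)$-Lipschitz on $\mathcal C$, and

$$\|\mathcal P\nabla h_j(U)\|\le O(\chi w_j)\,\|U-\bar U_j\|.\tag{11}$$

Taking $j=0$ and $U=U_0$ gives $\|\mathcal P\nabla g(U_0)\|=O(\chi/\sqrt\kappa)$. Since $\nabla h_j(U_0)=\nabla g(U_0)$ for every $j$, we conclude that $J=O(\log\chi)$.

If $(U,j)$ satisfies (9) but fails test $j$, then (11) and Lemma 1(c) give

$$\frac{\kappa\,\delta_j(U)}{aw_j}\ge\frac1\Gamma\tag{12}$$

for a fixed number $\Gamma\ge1$ with $\Gamma=O(\chi^2)$.

*Step 4: contraction.* Write $F_k=g(U_k)-g(\hat U)$. By (9), $F_k\le F_0$, so we may assume $F_0>0$. Let $j_k$ be the index after step 2 of epoch $k$, and put $M=2\Gamma/c_1$. Define

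$$\Psi_k=\begin{cases}M^{j_k}\,\kappa\,\delta_{j_k}(U_k)/(aw_{j_k}),&j_k>0,\\ \delta_0(U_k)/F_0,&j_k=0.\end{cases}$$

By (9), $\Psi_k\le M^{j_k}$. If $j_k>0$, then (12) gives $\Psi_k\ge M^{j_k}/\Gamma\ge1$. In both cases, $F_k\le\Psi_kF_0$.

If $j_{k+1}=j_k$, then $\Psi$ changes in proportion to $\delta_{j_k}$. If $j_{k+1}<j_k$, then $\Psi_{k+1}\le M^{j_k-1}\le\frac{c_1}2\Psi_k$. Conditioning on the past and using Lemma 2, we get

$$\mathbb E[\Psi_{k+1}\mid U_0,\dots,U_k]\le(1-c_1)\Psi_k+\tfrac{c_1}2\Psi_k.$$

Therefore $\mathbb EF_k\le M^J(1-c_1/2)^kF_0$. Since $J\log M=O(\log^2\chi)$, this proves (b) with $c=c_1/2$. ∎

## 6 Hard Instances

### 6.1 SVRG with a fixed step

Let $p=r=2$, and let every $f_i$ equal

$$f(X)=\tfrac L2(X_{11}-\tau\sigma)^2+\tfrac\mu2\big((X_{22}-\sigma)^2+2X_{12}^2\big).$$

SVRG then coincides with FGD and preserves diagonal factors. At the optimum, the two scalar updates have derivatives $1-2\eta L\tau\sigma$ and $1-2\eta\mu\sigma$. Stability of the first requires $\eta\le1/(L\tau\sigma)$. The second derivative is then at least $1-2/(\kappa\tau)$. So no analysis of fixed-step SVRG can remove $\tau$ from the rate.

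### 6.2 A lower bound

**Proposition 1 (Reduction from convex finite sums).** *Suppose an algorithm reduces the expected gap of (2) by a factor $\varepsilon$ with $T$ component evaluations, on every instance satisfying Assumptions 1 and 2 with $r=1$. Then $T$ evaluations suffice to reduce by a factor $2\varepsilon$ the expected gap of any average of $n$ functions on $\mathbb R^d$ that are $L$-smooth and $\mu$-strongly convex, given a bound on the initial gap.*

**Proof.** Let $\varphi=\frac1n\sum_i\varphi_i$ be such an average, with initial point $0$ and minimizer $z^*$. The bound on the initial gap also bounds $\|z^*\|$. For $t>0$, define

$$X=\begin{pmatrix}\alpha&x^T\\x&C\end{pmatrix},\qquad f_i(X)=t^2\varphi_i(\sqrt2\,x/t)+\tfrac\mu2\big((\alpha-1)^2+\|C\|^2\big).$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex. One evaluation of $f_i$ requires one evaluation of $\varphi_i$.

The unconstrained minimizer $X^\circ$ has $\alpha=1$, $C=0$ and $x=x_t:=tz^*/\sqrt2$. The rank-one matrix with factor $(1,x_t^T)^T$ has value $f(X^\circ)+\frac\mu2\|x_t\|^4$. Hence $\|X^*-X^\circ\|\le\|x_t\|^2$, and $X^*\to e_1e_1^T$ as $t\to0$. For small $t$, Assumption 2 therefore holds with $U_0=e_1$ and $\sigma=\frac12$.

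The initial gap of (2) is at most $t^2(\varphi(0)-\varphi(z^*))$. For the output $X$, put $z=\sqrt2\,x/t$. Then

$$t^2(\varphi(z)-\varphi(z^*))\le f(X)-f(X^\circ)\le f(X)-f(\hat X)+\tfrac\mu8t^4\|z^*\|^4.$$

Take $t^2\|z^*\|^2\le4\varepsilon$, and use $\varphi(0)-\varphi(z^*)\ge\frac\mu2\|z^*\|^2$. ∎

Woodworth and Srebro [10, Theorem 8] prove the following for $n\ge2$ and $\kappa$ above an absolute multiple of $n$. In sufficiently high dimension and for small $\varepsilon$, any randomized algorithm that queries the domain of their instances needs

$$\Omega\Big(n+\sqrt{n\kappa}\,\log\frac{\sqrt{n/\kappa}}\varepsilon\Big)$$

component evaluations to reduce the expected gap by a factor $\varepsilon$.

Proposition 1 transfers this bound, in the same query model, to (2). The transferred instances have $\bar\kappa,\chi=O(\kappa)$ for small $t$. Hence, when $\kappa\gtrsim n$, both splittings match the lower bound up to an absolute constant as $\varepsilon\to0$. We do not claim optimality when $n\gg\kappa$.

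## 7 Conclusion

From the neighborhood considered in [1], the nonconvex problem (2) can be solved to global optimality at the rate of an accelerated convex finite-sum method. This remains true when $r<r^*$. The conditioning of the solution enters only through an additive polylogarithmic number of epochs.

The result concerns the order of complexity. Our absolute constants are far from practical, and we report no experiments. It remains open whether the same rate is possible when the gradients are Lipschitz only on the PSD cone.

## Supplementary Material: Proofs

### A. Proof of Lemma 1

**(a)** Put $x=\|\bar U-V\|^2$, $y=\|\bar U-U_0\|^2$ and $u=u(\bar U)$. Let $s=s((\bar U+V)/2)\ge\frac14$, with $s(\cdot)$ as in Lemma 3.

Since $\bar U$ minimizes $h$ over the convex set $\mathcal C$, we have $\langle\nabla h(\bar U),V-\bar U\rangle\ge0$. Lemma 3 then gives

$$\tfrac12\kappa\theta^2+\lambda\rho\ \ge\ h(V)-f^*\ \ge\ \frac{u^2}{2\kappa}+\lambda y+(\lambda-u+s)x.$$

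Because $u^2/(2\kappa)-ux\ge-\kappa x^2/2$, it follows that

$$\lambda(x+y-\rho)+\left(s-\tfrac12\kappa x\right)x\le\tfrac12\kappa\theta^2\le\frac1{50\kappa}.\tag{13}$$

*Case 1: $\lambda(x+y-\rho)<0$.* Then $x+y<\rho\le\frac3{16}$. Hence $\kappa x\le\frac38$ and

$$\psi(\bar U)\le\sqrt{2(x+y+\tfrac14)}<0.94.$$

*Case 2: $\lambda(x+y-\rho)\ge0$.* This case includes $j=0$. With $s\ge\frac14$, (13) gives

$$\left(\kappa x-\tfrac1{10}\right)\left(\kappa x-\tfrac25\right)\ge0.$$

Since $\kappa x\le0.39$, we get $\kappa x\le\frac1{10}$. In particular, $\sqrt x/2\le0.112$. Also $\sqrt\rho\le0.434$, so

$$s\ge(1-0.112)^2-(0.434+0.112)^2\ge0.49.$$

Using (13) again, $0.44\,x\le\frac12\kappa\theta^2\le\frac1{100}$. Thus $x\le\frac65\kappa\theta^2$ and $\sqrt x\le0.151$. It follows that

$$\psi(\bar U)\le0.151+\sqrt{0.585^2+0.25}<0.94.$$

In both cases, $\kappa x\le\frac38$ and $\psi(\bar U)<0.94$. The stated ball lies in $\mathcal C$ because $\sqrt{3/8}+0.01<\sqrt{0.39}$ and $\psi$ is $2$-Lipschitz.

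**(b)** Put $\Delta=U'-U$ and $E=U'U'^T-UU^T$. Lemma 3 gives $\frac12\|E\|^2\ge\frac14\|\Delta\|^2$. Apply this to the fraction $399/400$ of $\frac12\|E\|^2$. With (6) and $w\ge1$, we obtain

$$(\lambda-u(U))\|\Delta\|^2+\tfrac12\|E\|^2\ge\frac{w\|\Delta\|^2+2\|E\|^2}{1600}.$$

For the midpoint $W$ of $U$ and $U'$, we have $E=\mathcal A_W\Delta$ and $\|W-U_0\|\le1$. Hence $\|\mathcal A_{U_0}\Delta\|\le\|E\|+2\|\Delta\|$, and

$$\|\Delta\|_{(j)}^2\le2\|E\|^2+9w\|\Delta\|^2.$$

Now (7) follows from Lemma 3(c). For the bound on $\delta(U)$, take $U'=\bar U$ and use $\|\Delta\|_{(j)}^2\ge w\|\Delta\|^2$.

**(c)** We have

$$2\kappa(h(\bar U)-f^*)\le2\kappa(h(V)-f^*)\le\tfrac1{25}+\tfrac34\lambda\le\left(\lambda+\tfrac14\right)^2-\frac{w^2}{200}.$$

The last inequality is equivalent to $398\lambda^2-104\lambda+7\ge0$, which holds because the discriminant is negative. Adding $2\kappa\delta(U)\le w^2/400$ gives

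$$u(U)^2\le2\kappa(h(U)-f^*)\le\left(\lambda+\tfrac14\right)^2-\frac{w^2}{400}.$$

As $\lambda+\frac14\le w$, this proves (6) and $2\kappa(h(U)-f^*)\le w^2$. In particular, (7) holds at $\bar U$, which gives the lower bound on $\delta(U)$.

For convexity, let $e(t)=\delta(\bar U+t(U-\bar U))$ on $[0,1]$, and put $\ell=w/(800\kappa)$. By (7), the tangent line at any point with $e(t)\le\ell$ lies below $e$ on $[0,1]$.

Suppose $e$ exceeds $\ell$ somewhere. Then $e(t_0)=\ell$ for some $t_0\in(0,1)$. Since $e(0)=0$, the tangent at $t_0$ has positive slope. This forces $e(1)>\ell$, a contradiction. So every tangent line lies below $e$, and $e$ is convex. ∎

### B. Proof of Lemma 2

Write $\delta=\delta(U)$ and $r_0=1/(200\sqrt\kappa)$. Lemmas 1(c) and 3(a) give

$$\|G-S\|_2\le w,\qquad G\succeq-wI,\qquad \|U-\bar U\|^2\le\frac a{c_0\kappa}\le r_0^2.\tag{14}$$

*Cost.* Since $G\succeq-wI$, both splittings have convex $p_i$ and a remainder $q$ that is $4$-strongly convex in $\|\cdot\|_{(j)}$. Moreover,

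$$\|\mathcal A_U\Delta\|\le\|\mathcal A_{U_0}\Delta\|+2\|\Delta\|\le\sqrt5\,\|\Delta\|_{(j)}.$$

So the $p_i$ are $5\kappa$-smooth in the implicit splitting. In the explicit splitting, their smoothness constant is at most $5\kappa+2+2\|G\|_2/w=O(\bar\kappa)$. An upper estimate of $\|G\|_2$ within a constant factor suffices to run the method.

Fact 1 gives the claimed cost. Steps 1 and 4 add $O(n)$ evaluations.

*The model is an upper bound on accepted steps.* Let $\Delta\in\mathcal S$ satisfy $P(\Delta)\le P(0)=h(U)$. Suppose first that $\|\Delta\|\le r_0$. Then $U+\Delta\in\mathcal C$, by (14) and Lemma 1(a).

Put $X'=(U+\Delta)(U+\Delta)^T$, $G'=\nabla f(X')$ and $u'=u(U+\Delta)$. Since $X'-\Delta\Delta^T=X+\mathcal A_U\Delta$, convexity gives

$$f(X')\le f(X+\mathcal A_U\Delta)+\langle G',\Delta\Delta^T\rangle.$$

Also $\|G'-G\|_2\le u'+w$. Therefore

$$h(U+\Delta)\le P(\Delta)+(u'-2w)\|\Delta\|^2.\tag{15}$$

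With Lemma 1(c), this yields

$$u'^2\le w^2+2\kappa\|\Delta\|^2(u'-2w).$$

Here $2\kappa\|\Delta\|^2\le1\le w$. If $u'>2w$, the right side is less than $wu'$, which is impossible. So $u'\le2w$, and the same inequality gives $u'\le w$. Now (15) implies

$$h(U+\Delta)\le P(\Delta)-w\|\Delta\|^2.\tag{16}$$

Since $h(U+\Delta)\ge h(\bar U)$, we get $\|\Delta\|^2\le\delta/w\le a/\kappa<r_0^2$.

The convex set $\{P\le P(0)\}$ thus contains $0$ and does not meet the sphere of radius $r_0$. It therefore lies inside that sphere. Hence every accepted step satisfies $U+\Delta\in\mathcal C$ and (16).

*The model allows a constant-factor decrease.* Let $\Delta=t(\bar U-U)$ with $t\in[0,1]$, and define $X'$ and $G'$ as above. By Lemma 1(c), $h(U+\Delta)\le h(U)-t\delta$. In particular, $u(U+\Delta)\le w$, so $\|G'-G\|_2\le2w$. Smoothness gives

$$f(X+\mathcal A_U\Delta)\le f(X')-\langle G',\Delta\Delta^T\rangle+\tfrac\kappa2\|\Delta\|^4.$$

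As $\kappa\|\Delta\|^2\le1\le w$, we conclude that

$$P(\Delta)\le h(U+\Delta)+6\|\Delta\|_{(j)}^2\le h(U)-t\delta+6t^2\delta/c_0.$$

Taking $t=c_0/12$ gives $P(0)-\min P\ge c_0\delta/24$.

Finally, let $\Delta$ be the output of the inner loop. By (16) and step 4, $h(U^+)\le\min\{P(\Delta),P(0)\}$. Hence

$$\mathbb E\,h(U^+)\le P(0)-\tfrac12(P(0)-\min P)\le h(U)-c_1\delta.\qquad∎$$

**Remark.** The proof uses the matrix $G$ in (4) only through $\|G-S\|_2\le w$. If $\nabla f(X^*)=0$, then $G$ may be replaced by $0$ in (4) and in both splittings. Test (3) needs only the product $GU$, so the method then stores $O(pr)$ numbers.

### C. Auxiliary Lemmas

**Lemma 3.** *Use the normalization of Section 5.*

*(a) For every $U$, we have $\|\nabla f(UU^T)-S\|\le u(U)$ and $\nabla f(UU^T)\succeq-u(U)I$. Also, $g(V)-f^*\le\frac12\kappa\theta^2$.*

*(b) $\mathcal C$ contains $U_0$ and $V$. Every $W\in\mathcal C$ satisfies $\|W-U_0\|^2\le2/\kappa\le1$ and $\sigma_r(W)\ge1-\|W-V\|\ge\frac12$. Moreover,*

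$$s(W):=(1-\|W-V\|)^2-\|W-U_0\|^2\ge\tfrac14.$$

*(c) Let $U,U'\in\mathcal C$, and put $\Delta=U'-U$, $W=(U+U')/2$ and $E=U'U'^T-UU^T$. Then $\frac12\|E\|^2\ge s(W)\|\Delta\|^2$. For every $j$,*

$$h_j(U')\ge h_j(U)+\langle\nabla h_j(U),\Delta\rangle+(\lambda_j-u(U))\|\Delta\|^2+\tfrac12\|E\|^2.$$

**Proof.** (a) Optimality in (1) gives $S\succeq0$ and $SX^*=0$, so $SX_r^*=0$. For $X\succeq0$, the standard inequality for smooth convex functions gives

$$\frac1{2\kappa}\|\nabla f(X)-S\|^2\le f(X)-f^*-\langle S,X-X^*\rangle\le f(X)-f^*.$$

This proves the first two claims. The third follows from smoothness and $\langle S,X_r^*-X^*\rangle=0$.

(b) Since $\kappa\rho\le\frac38$ and $\rho\le\frac3{16}$, both $U_0$ and $V$ lie in $\mathcal C$. The triangle inequality gives $\kappa\|W-U_0\|^2\le(\sqrt{0.39}+\sqrt{0.375})^2<2$. The remaining claims follow from Weyl's inequality and $\psi(W)\le1$.

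(c) We have $E=\mathcal A_W\Delta$, so

$$\tfrac12\|E\|^2=\|W\Delta^T\|^2+\operatorname{tr}\big((W^T\Delta)^2\big).$$

The first term is at least $\sigma_r(W)^2\|\Delta\|^2$. The second is at least minus the squared norm of the skew-symmetric part of $W^T\Delta$. Since $U_0^T\Delta$ is symmetric, that part has norm at most $\|W-U_0\|\,\|\Delta\|$. This proves the first claim.

For the second claim, apply Assumption 1(b). By (a),

$$\langle\nabla f(UU^T),E\rangle=\langle\nabla g(U),\Delta\rangle+\langle\nabla f(UU^T),\Delta\Delta^T\rangle\ge\langle\nabla g(U),\Delta\rangle-u(U)\|\Delta\|^2.$$

Adding the exact expansion of the anchor term completes the proof. ∎

**Lemma 4.** *The conditions on the approximation error and the initial point in [1, Theorem 1] imply Assumption 2 with $\sigma=\sigma_r(X^*)$.*

**Proof.** Let $\kappa'\ge1$ be the condition number in [1], so that $\kappa=\max\{\kappa',2\}$. Define $t>0$ by $t^2=2(\sqrt2-1)/(3\kappa')$. Then $t<0.53$. The conditions of [1] imply

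$$\theta^2<\tfrac34\xi t^4\sigma^2,\qquad \rho\le2\xi t^2\sigma,\qquad\text{where}\quad \xi\le\min\Big\{\frac12,\ \frac{(1-t)^2}{2t+t^2}\Big\}.$$

If $\kappa'\ge2$, the first bound on $\xi$ gives $\theta<0.17\sigma/\kappa$ and $\rho<0.28\sigma/\kappa$.

If $\kappa'<2$, the second bound gives

$$\frac\rho\sigma\le t(1-t)^2\le\frac4{27}<\frac3{16},\qquad \frac{\theta^2}{\sigma^2}<\frac{3t^3(1-t)^2}{4(2+t)}<\frac1{100}.$$

For the last inequality, the fraction is increasing on $(0,0.53]$ and is below $0.0098$ at $t=0.53$. ∎
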